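# Tight Convergence Rates for the Discrete Newton's Algorithm on Submodular Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Newton's algorithm solves the line search problem in a submodular polyhedron $P(f)\subseteq\mathbb R^n$ in $O(n^2)$ iterations [Goemans et al., 2017]. We determine how fast it converges before it stops. After $t\ge n$ iterations, the largest constraint violation is at most $(Cn^2\log(2t/n)/t^2)^t$ times its initial value. For $n\le t\le n^2/432$, we construct examples matching this rate up to the constant $C$. We also determine the worst-case number of iterations when $f$ is integer-valued with $|f|\le M$, while the starting point and the direction are arbitrary real vectors. It is
$$\Theta\left(\min\left\{n^2,\ n+\frac{\log M}{\log(2+\frac1n\log M)}\right\}\right).$$
Thus $O(n)$ iterations suffice for matroids, and whenever $M=2^{O(n)}$. A quadratic run on an integer-valued function needs values with $\Omega(n^2\log n)$ bits.

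**Keywords:** Discrete Newton's algorithm, submodular functions, line search, convergence rate, lower bounds, ring families, difference sets

## 1 Introduction

Let $V$ be a set of $n\ge2$ elements, let $f:2^V\to\mathbb R$ be submodular, and let $P(f)=\{x: x(S)\le f(S)\text{ for all }S\subseteq V\}$. We are given a point $x_0\in P(f)$ and a direction $a\in\mathbb R^V$ with a positive entry. The line search problem asks for
$$\delta^*=\max\{\delta: x_0+\delta a\in P(f)\}.$$
The discrete Newton's algorithm approaches $\delta^*$ from above. In each iteration it finds a most violated inequality, by one submodular function minimization, and moves back along the line until that inequality is tight.

**Algorithm 1:** Discrete Newton's Algorithm

> Set $\delta_1=\min\{(f(\{e\})-x_0(e))/a_e : a_e>0\}$.
> For $i=1,2,\dots$:
> 1. Let $S_i$ be any maximizer of $x_0(S)+\delta_i a(S)-f(S)$, and let $H_i$ be the maximum.
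> 2. If $H_i=0$, return $\delta_i$. Otherwise set $\delta_{i+1}=\delta_i-H_i/a(S_i)$.

We call $H_i$ the *violation* and put $H_i=0$ after termination. Our upper bounds hold for any initial value $\delta_1\ge\delta^*$. Our lower bounds use the initial value above and hold however ties are broken. We write $\log$ for the binary logarithm.

For $a\ge0$ the number of iterations is $O(n)$ [Topkis, 1978]. For arbitrary directions, Goemans, Gupta and Jaillet [Goemans et al., 2017] proved a bound of $n^2+O(n\log^2n)$. This bound says nothing about the progress made before termination. It also treats a matroid rank function no differently from a function with exponentially large values. We determine how far it can be improved in both respects.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following properties.*

*(i) For every instance and every $t\ge n$,*
$$H_{t+1}\le\left(\frac{C\,n^2\log(2t/n)}{t^2}\right)^{t}H_1 .$$

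*(ii) Whenever $n\le t\le n^2/432$, there is an instance on $n$ elements with*
$$H_{t+1}\ge\left(\frac{c\,n^2\log(2t/n)}{t^2}\right)^{t}H_1>0 .$$

For $M\ge1$, let $T(n,M)$ be the largest number of iterations over all integer-valued submodular functions on $n$ elements with $|f|\le M$, and all *real* $x_0$ and $a$.

**Theorem 2.** *Uniformly in $n$ and $M$,*
$$T(n,M)=\Theta\left(\min\left\{n^2,\ n+\frac{\log M}{\log(2+\frac1n\log M)}\right\}\right).$$
*Moreover, if $n\to\infty$ with $\frac1n\log M\to\infty$ and $\log M=o(n^2\log n)$, then*
$$T(n,M)=(1+o(1))\,\frac{\log M}{2\log(\frac1n\log M)} .$$

The upper bound has a version without integrality, in which $M$ is replaced by the ratio between the longest and the shortest edge of the base polytope (Theorem 4).

The closest earlier work is [Goemans et al., 2017], which builds on the analysis in [Radzik, 1998]. That analysis combines an inequality between successive violations and slopes with a lemma of Goemans, by which a geometrically decreasing sequence of positive subset sums of $n$ real numbers has length $O(n\log n)$. These tools give $\sum_i H_{i+1}/H_i=O(n\log n)$, and hence the rate $(O(n\log n)/t)^t$. Theorem 1 shows that the true rate is roughly the square of this.

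The classical weakly polynomial analyses [McCormick and Ervolina, 1994], [Radzik, 1998] turn a convergence rate into an iteration bound using integrality of all the data. In our setting they would depend on the sizes of $x_0$ and $a$. The recent cutting plane algorithm of [Gupta and Zhu, 2026] likewise assumes that $f-x_0$ and $a$ are integral. The look-ahead variant of [Dadush et al., 2020] has a simpler analysis, with the same quadratic bound. First steps towards lower bounds appear in [Artemova and Yu, 2022]. At the top of its range, Theorem 2 also shows that the quadratic order cannot be improved, a question raised in [Goemans et al., 2017].

Section 2 gives two elementary lemmas on ring families. Section 3 proves the upper bounds. Its main step is that only $O(n\sqrt{\log(2/\eta)/\eta})$ iterations retain an $\eta$ fraction of the violation. Section 4 gives the matching examples, in which the slopes run through a difference set spread over many scales.

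## 2 Ring families and their atoms

Let $\mathcal T$ be a list of subsets of $V$. An *expression* over $\mathcal T$ is a formula built from members of $\mathcal T$ by unions and intersections. The occurrences of members are its *leaves*, and their number is its *size*. The values of all expressions form the ring family $\mathcal R(\mathcal T)$ generated by $\mathcal T$. To avoid empty unions and intersections, we use two formal symbols: $\top$, regarded as lying in every set, and $\bot$, regarded as lying in none.

The first lemma is known; see [Devanur et al., 2013] and Lemma 6 of [Goemans et al., 2017].

**Lemma 1.** *If $\varphi$ is nonnegative and submodular, and $X$ is an expression with leaves $Y_1,\dots,Y_r$, then $\varphi(X)\le\sum_j\varphi(Y_j)$. Every member of $\mathcal R(\mathcal T)$ has an expression of size at most $(n+1)^2$.*

*Proof.* Both $\varphi(Y\cup Y')$ and $\varphi(Y\cap Y')$ are at most $\varphi(Y)+\varphi(Y')$. The first claim follows by induction.

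For the second, let $X\in\mathcal R(\mathcal T)$, $x\in X\cup\{\top\}$ and $y\in(V\setminus X)\cup\{\bot\}$. Some $T_{xy}\in\mathcal T$ contains $x$ and not $y$, since unions and intersections preserve the implication "if $x$ is in the set, so is $y$". Then $X=\bigcup_x\bigcap_yT_{xy}$. □

Partition the union of $\mathcal T$ by putting two elements together when they lie in the same members of $\mathcal T$. We call the classes the *atoms* of $\mathcal T$. Every expression is a union of atoms. Given a sublist $\mathcal T'$, an atom of $\mathcal T$ is *old* if it is also an atom of $\mathcal T'$, and *new* otherwise.

**Lemma 2.** *Suppose that $\mathcal T$ has $K$ new atoms relative to $\mathcal T'$.*

*(i) $\mathcal T$ has at least $K/2$ more atoms than $\mathcal T'$. If $K=0$, the two lists have the same atoms.*

*(ii) For every new atom $B$, there are sets $Y\subseteq X$ such that $X\setminus Y$ consists of $B$ and some old atoms. Here $X$ is an expression over $\mathcal T$ of size at most $K$, and $Y$ is either such an expression or empty.*

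*Proof.* (i) Each atom of $\mathcal T'$ either survives or splits into $k\ge2$ new atoms. In the second case the number of atoms grows by $k-1\ge k/2$. Every other new atom lies outside the union of $\mathcal T'$ and adds one to the count.

(ii) Choose a member of $\mathcal T$ containing $B$. For each of the other $K-1$ new atoms, choose a member containing exactly one of that atom and $B$. Let $I$ be the intersection of the chosen sets that contain $B$, and let $Y$ be the union of the others. Take $X=I\cup Y$. □

By (i), along an increasing sequence of lists the numbers of new atoms sum to at most $2n$.

## 3 Convergence of the discrete Newton's algorithm

In this section we replace $f$ by $f-x_0$, so that $x_0=0$ and $f\ge0$. Let $m+1$ be the number of iterations. Thus $H_i>0$ for $i\le m$ and $H_{m+1}=0$. We may assume $m\ge1$.

For $i\le m$, the *slope* $g_i=a(S_i)$ is positive, and we write $\Delta_i=\delta_i-\delta_{i+1}=H_i/g_i$. For $l\le m+1$ define
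$$k_l=f-\delta_la,\qquad \varphi_l=k_l+H_l .$$
The function $\varphi_l$ is nonnegative and submodular. Since $f(S_j)=\delta_{j+1}g_j$ for $j\le m$,
$$\varphi_l(S_j)=g_j(\delta_{j+1}-\delta_l)+H_l,\qquad\text{and so}\qquad \varphi_l(S_j)\le H_l\ \text{ if } j\ge l-1. \tag{1}$$
For $i<m$, the condition $\varphi_i(S_{i+1})\ge0$ is Radzik's inequality
$$\frac{H_{i+1}}{H_i}+\frac{g_{i+1}}{g_i}\le1. \tag{2}$$
Hence $H_i$ and $g_i$ decrease strictly, and $H_{i+1}g_{i+1}\le H_ig_i/4$.

Call an index $i<m$ *$\eta$-slow* if $H_{i+1}\ge\eta H_i$, and *steep* if $g_{i+1}<\frac34g_i$. By (2), an index $i<m$ that is not steep satisfies
$$H_{i+1}\le H_i/4,\qquad \Delta_{i+1}\le\Delta_i/3. \tag{3}$$

**Theorem 3.** *For every $\eta\in(0,1)$, the number of $\eta$-slow indices is $O\big(n\sqrt{\log(2/\eta)/\eta}\big)$. The number of steep indices is $O(n)$.*

The proof has three steps. We first show that the atoms of the late iterates carry little $a$-weight (Lemma 3). We then show that if nearly all of this weight lies on $K$ atoms, there are roughly $O(K^2)$ slow indices (Lemma 4). Finally, we cut the run into epochs whose values of $K$ sum to $O(n)$.

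### 3.1 Counting slow iterations

Let $\pi_l$ be the set of atoms of $S_l,\dots,S_m$, with $\pi_{m+1}=\emptyset$, and put
$$W_l=\sum_{B\in\pi_l}|a(B)| .$$
Note that $g_l\le W_l$ for $l\le m$.

**Lemma 3.** *Let $l<l'\le m+1$ and $K=|\pi_l\setminus\pi_{l'}|$. Then $W_l\le(K+1)W_{l'}+2K^2g_l$.*

*Proof.* Let $X$ be an expression of size $r$ over $S_l,\dots,S_m$. By (1) and Lemma 1,
$$-H_l\le k_l(X)\le(r-1)H_l,\qquad -H_{l+1}\le k_{l+1}(X)\le(r-1)H_{l+1}.$$
Since $\Delta_la(X)=k_{l+1}(X)-k_l(X)$, we get $|a(X)|\le rH_l/\Delta_l=rg_l$. Lemma 2(ii) now gives $|a(B)|\le2Kg_l+W_{l'}$ for each of the $K$ new atoms. The old atoms contribute at most $W_{l'}$ in total. □

**Lemma 4.** *Let $1\le u<v\le m$ and $\eta\in(0,1)$. Let $U\subseteq\pi_u$ consist of at most $K$ atoms, and suppose that*
$$\omega:=\sum_{B\in\pi_u\setminus U}|a(B)|\le\eta g_v/3 .$$
*Let $\sigma$ be the number of steep indices $i$ with $u<i<v$, and let $\lambda=\lceil\log(K+1)\rceil+1$. Then the number of $\eta$-slow indices $i$ with $u<i<v$ is at most*
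$$16(K+1)^2+(\lambda+1)(\sigma+1).$$

*Proof.* Consider the pairs $(B,B')$ with $B\in U\cup\{\top\}$ and $B'\in U\cup\{\bot\}$. A set *cuts* such a pair if it contains $B$ and misses $B'$. For each pair cut by one of $S_u,\dots,S_m$, let $\tau(B,B')$ be the largest $j\le m$ such that $S_j$ cuts it. Let $\mu_j$ be the number of pairs with $\tau=j$. Then $\sum_j\mu_j\le(K+1)^2$.

Discard every $i\in(u,v)$ for which one of $i,\dots,i+\lambda$ is steep or equals $v$. At most $(\lambda+1)(\sigma+1)$ indices are discarded. Let $i$ be a remaining $\eta$-slow index, and put $z=i+\lambda+1\le v$. Define
$$X=\bigcup_{B}\ \bigcap_{B'}\ S_{\tau(B,B')},$$
where $B$ ranges over the members of $U\cup\{\top\}$ contained in $S_i$, and $B'$ over the members of $U\cup\{\bot\}$ missed by $S_i$. Every leaf has index at least $i$. The sets $X$ and $S_i$ are unions of atoms of $\pi_u$ and contain the same members of $U$. Hence $|a(X)-g_i|\le\omega$. We estimate $\varphi_z(X)$ in two ways.

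*Lower estimate.* We have $\varphi_z=k_i+(\delta_i-\delta_z)a+H_z$, and $S_i$ minimizes $k_i$. Therefore
$$\varphi_z(X)\ge\varphi_z(S_i)-(\delta_i-\delta_z)\omega .$$
By (1), $\varphi_z(S_i)\ge g_i\Delta_{i+1}\ge H_{i+1}$. By (3),
$$(\delta_i-\delta_z)\omega\le\tfrac32\Delta_i\cdot\tfrac13\eta g_i=\tfrac12\eta H_i\le\tfrac12H_{i+1}.$$
Thus $\varphi_z(X)\ge H_{i+1}/2$.

*Upper estimate.* For $i\le j<z$, (1) and (3) give
$$\varphi_z(S_j)\le\tfrac43g_{j+1}\cdot\tfrac32\Delta_{j+1}+H_z\le3H_{j+1}\le3\cdot4^{i-j}H_{i+1}.$$
For $j\ge z$ they give $\varphi_z(S_j)\le H_z\le4^{-\lambda}H_{i+1}$. Since $(K+1)^24^{-\lambda}\le\frac14$, Lemma 1 yields
$$\varphi_z(X)\le\Big(\tfrac14+3\sum_{j\ge i}\mu_j4^{i-j}\Big)H_{i+1}.$$

The two estimates show that $\sum_{j\ge i}\mu_j4^{i-j}\ge\frac1{12}$. Summed over all $i$, the left side is at most $\frac43(K+1)^2$. So at most $16(K+1)^2$ slow indices remain. □

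*Proof (of Theorem 3).* We cut the run into epochs, starting from its end. Put $l_0=m+1$. Given $l_{s-1}>1$, let $l_s$ be the largest index $l<l_{s-1}$ with
$$\eta g_l\ge3W_{l_{s-1}}, \tag{4}$$
or $l_s=1$ if there is none. We obtain $m=l_1>l_2>\dots>l_q=1$. Let $K_s=|\pi_{l_s}\setminus\pi_{l_{s-1}}|$. By Lemma 2(i), $\sum_sK_s\le2n$.

Let $1\le s<q$. Then $l_s$ satisfies (4), so $W_{l_s}\ge g_{l_s}>W_{l_{s-1}}$. This forces $K_s\ge1$, and hence $q\le2n+1$. Lemma 3 also gives $W_{l_s}\le4K_s^2g_{l_s}$.

It remains to count indices strictly between $u=l_{s+1}$ and $v=l_s$. Put
$$K=K_s+K_{s+1},\qquad L=\ln(12K^2/\eta).$$
By the choice of $u$, every index $i$ with $u<i<v$ has $g_i<3W_v/\eta\le e^Lg_v$. A steep index multiplies the slope by less than $3/4$. By (2), an $\eta$-slow index multiplies it by at most $1-\eta$. So the epoch has at most $4L$ steep indices and at most $L/\eta$ slow ones.

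Next apply Lemma 4 with $U=\pi_u\setminus\pi_{l_{s-1}}$. This set has at most $K$ atoms, and $\omega\le W_{l_{s-1}}\le\eta g_v/3$. The number $N_s$ of slow indices in the epoch therefore satisfies
$$N_s=O\big(\min\{L/\eta,\ K^2+L\log(K+1)\}\big).$$

We claim that $N_s=O(K\Gamma)$, where $\Gamma=\sqrt{\log(2/\eta)/\eta}$.

- If $K\le2/\eta$, then $L=O(\log(2/\eta))=O(\Gamma)$. The inequality $\min\{x,y+w\}\le\sqrt{xy}+w$ proves the claim.
- If $K>2/\eta$, then $L=O(\sqrt K)$ and $1/\eta\le\sqrt{K/\eta}$. Hence $L/\eta=O(K\Gamma)$.

The values of $K$ sum to at most $4n$ over all epochs, and there are $O(n)$ indices $l_s$. This proves the first statement. For the second, take $\eta=1/2$ and sum the bounds $4L=O(K)$. □

*Proof (of Theorem 1(i)).* We may assume $H_{t+1}>0$. Let $\theta$ be the $j$th largest of the ratios $H_{i+1}/H_i$, $1\le i\le t$. Theorem 3 with $\eta=\theta$ gives
$$\theta=O\big((n/j)^2\log(2/\theta)\big).$$
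If $\theta\ge(n/t)^2$, then $\log(2/\theta)\le2\log(2t/n)$. Otherwise $\theta<(n/j)^2$. In both cases $\theta=O((n/j)^2\log(2t/n))$. Multiply these bounds over $j=1,\dots,t$ and use $t!\ge(t/e)^t$. □

We also recover the quadratic bound of [Goemans et al., 2017], up to a constant, for any initial value. For $m\ge2$, apply Lemma 4 with $u=1$, $v=m$, $U=\pi_1$, and $\eta$ so small that every index $i<m$ is slow. Since $\sigma=O(n)$,
$$m=O(n^2). \tag{5}$$

### 3.2 Nearly modular stretches

Theorem 1 does not by itself bound $T(n,M)$. With real $x_0$ and $a$, a positive violation can be arbitrarily small, and with an arbitrary initial value it can be arbitrarily large. In both extremes $f$ behaves like a modular function, and the next lemma handles them together.

**Lemma 5.** *Let $1\le u<v\le m$ and $\mathcal R=\mathcal R(S_u,\dots,S_v)$. Suppose there are $b_0\in\mathbb R$, $b\in\mathbb R^V$ and $0\le E\le H_v$ such that*
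$$|f(X)-b_0-b(X)|\le E\quad\text{for all }X\in\mathcal R .$$
*Then $v-u=O(n)$.*

*Proof.* Add one extra element to every member of $\mathcal R$, with $b$-weight $b_0$ and $a$-weight $0$, leaving the values of $f$ unchanged. We may then omit $b_0$, on a ground set of $n+1$ elements.

We work in the plane. For $X\in\mathcal R$ let $p(X)=(f(X),a(X))$, and put $p_j=p(S_j)$. For an atom $B$ let $w(B)=(b(B),a(B))$. Write $[x]$ for the segment from $-x$ to $x$. Define the Minkowski sum
$$Z_l=[(E,0)]+\sum_B[w(B)],$$
where $B$ ranges over the atoms of $S_l,\dots,S_v$. Then $p_l,\dots,p_v\in Z_l$.

A direct computation gives
$$\det(p_j,p(X))=-g_jk_{j+1}(X). \tag{6}$$
For $u\le l<v$, the numbers $d_l:=|\det(p_l,p_{l+1})|=g_lH_{l+1}$ are positive and decrease with $l$. Our potential is
$$\Phi_l=\frac1{d_l}\max_{x,y\in Z_l}|\det(x,y)|\ \ge1 .$$

*Coordinates of expressions.* Let $X$ be an expression of size $r$ over $S_l,\dots,S_v$. We claim that
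$$p(X)\in2r\,([p_l]+[p_{l+1}]). \tag{7}$$
By (1) and Lemma 1, $|k_{l+1}(X)|\le rH_{l+1}$. On each leaf, $\varphi_{l+2}$ is at most $g_l\Delta_{l+1}+H_{l+2}\le2d_l/g_{l+1}$. Hence $|k_{l+2}(X)|\le2rd_l/g_{l+1}$. Now (7) follows from (6) and Cramer's rule.

*The initial potential.* In the basis $p_{v-1},p_v$, the vector $(E,0)$ has coordinates of absolute value at most $E/H_v\le1$. The list $S_{v-1},S_v$ has at most three atoms, and by (7) their vectors $w(B)$ have bounded coordinates too. Thus $\Phi_{v-1}=O(1)$.

We now decrease $l$ from $v-2$ to $u$. Let $K$ be the number of new atoms created when $S_l$ is added to $S_{l+1},\dots,S_v$.

*Steps with $K\ge1$.* By Lemma 2(ii) and (7), every new atom $B$ satisfies
$$w(B)\in4K([p_l]+[p_{l+1}])+2Z_{l+1}\subseteq6K([p_l]+Z_{l+1}).$$
Consequently $Z_l\subseteq7K^2([p_l]+Z_{l+1})$.

By (1) and (6), $|\det(p_l,p_{l+2})|\le d_l$. So both coordinates of $p_l$ in the basis $p_{l+1},p_{l+2}$ have absolute value at most $d_l/d_{l+1}$. It follows that $|\det(p_l,x)|\le2d_l\Phi_{l+1}$ for all $x\in Z_{l+1}$. Two points of $[p_l]+Z_{l+1}$ therefore have determinant at most $(4d_l+d_{l+1})\Phi_{l+1}$ in absolute value. This gives
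$$\Phi_l\le245K^4\,\Phi_{l+1}\le4^{4K}\Phi_{l+1}.$$

*Steps with $K=0$.* These leave $Z_l$ unchanged. A block of $r$ consecutive such steps, from $l+r$ down to $l$, multiplies the potential by
$$\frac{d_{l+r}}{d_l}\le\frac{g_{l+r}H_{l+r}}{g_{l+1}H_{l+1}}\le4^{1-r}.$$

By Lemma 2(i), the values of $K$ sum to at most $2(n+1)$. So there are $O(n)$ steps of the first kind, and together they multiply the potential by at most $2^{O(n)}$. The other steps form $O(n)$ blocks. Since $\Phi_u\ge1$, the total length of these blocks is $O(n)$. □

### 3.3 The upper bound in Theorem 2

The *second differences* of $f$ are the nonnegative numbers
$$f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup\{i,j\}),\qquad i\ne j,\quad i,j\notin S.$$
They do not change when $x_0$ is subtracted from $f$. The positive ones are the $\ell_\infty$-lengths of the edges of the base polytope. Let $e_{\max}$ and $e_{\min}$ be the largest and smallest positive second differences, and put $\kappa=e_{\max}/e_{\min}$. If there are none, put $\kappa=1$.

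**Theorem 4.** *Let $f$ be any real-valued submodular function, and let $\beta=\frac1n\log\kappa$. For all $x_0$ and $a$, the number of iterations is $O(n+n\beta/\log(2+\beta))$. As $\beta\to\infty$, it is at most $(1+o(1))\,n\beta/(2\log\beta)$.*

*Proof.* If all second differences vanish, Lemma 5 applies to the whole run with $E=0$. Otherwise we split the indices $1,\dots,m$ into three consecutive ranges.

*Large violations: $H_i\ge n^2e_{\max}$.* The function $f(\emptyset)+\sum_{e\in X}(f(\{e\})-f(\emptyset))$ exceeds $f(X)$ by a sum of $\binom{|X|}2$ second differences. Lemma 5 with $E=n^2e_{\max}$ shows that this range has length $O(n)$.

*Small violations: $H_i<e_{\min}/(2(n+1)^2)$.* Let this range be $u,\dots,m$, and let $\mathcal R=\mathcal R(S_u,\dots,S_m)$. By (1) and Lemma 1, $0\le\varphi_u<e_{\min}/2$ on $\mathcal R$. Hence for $X,Y\in\mathcal R$,
$$f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)<e_{\min}.$$
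The left side is a sum of second differences, so it is zero. Thus $f$ is modular on $\mathcal R$.

Take a maximal chain $C_0\subset\dots\subset C_s$ in $\mathcal R$. Choose $b_0$ and $b$ so that $\psi(X)=f(X)-b_0-b(X)$ vanishes on the chain. For $X\in\mathcal R$, the set $(X\cap C_j)\cup C_{j-1}$ equals $C_{j-1}$ or $C_j$. Modularity then gives $\psi(X\cap C_j)=\psi(X\cap C_{j-1})$, and so $\psi(X)=\psi(C_0)=0$. Lemma 5 with $E=0$ shows that this range also has length $O(n)$.

*The middle range.* Suppose it has $t+1$ indices, with $t\ge n$. Across this range the violation drops by a factor of at most $2n^2(n+1)^2\kappa$. Apply Theorem 1(i) to the run starting at its first index. With $x=t/n$, we obtain
$$x\big(2\log x-\log\log(2x)-\log C\big)\le\beta+O(1).$$
The left side is $(2-o(1))\,x\log x$ as $x\to\infty$. Both statements follow. □

For integer-valued $f$ with $|f|\le M$ we have $\kappa\le4M$. Theorem 4 and (5) therefore give the upper bounds in Theorem 2.

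## 4 Geometrically decreasing differences

We now construct the examples. We first show that a geometrically decreasing sequence inside a difference set $\mathcal A-\mathcal B$ is the sequence of slopes of a run on $|\mathcal A|+|\mathcal B|+1$ elements. We then find difference sets containing long sequences of this kind.

### 4.1 Convex functions on two chains

**Lemma 6.** *Let $\mathcal A,\mathcal B\subseteq\{1,\dots,G\}$, let $n\ge|\mathcal A|+|\mathcal B|+1$, and let $R\ge3$ be an integer. Let $g_0,\dots,g_t$ be positive members of $\mathcal A-\mathcal B$ with $g_{k+1}\le(1-2/R)g_k$ for $k<t$. Then there are an integer direction $a$ and a submodular function on $n$ elements, with integer values in $[0,\,4(n+1)G^2R^{t+1}]$, for which Algorithm 1 with $x_0=0$ satisfies*
$$a(S_k)=g_k,\qquad H_k=(R-1)R^{t-k}g_0g_k\qquad(1\le k\le t).$$

*Proof.* Put $\delta_k=g_0R^{t+1-k}$ for $0\le k\le t+1$. We will see that $\delta_1,\dots,\delta_{t+1}$ are the iterates.

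*A convex function.* Define
$$F_k(x)=\delta_{k+1}g_k+\delta_k(x-g_k)+|x-g_k|,\qquad F=\max\{0,F_0,\dots,F_t\}.$$
The function $F$ is convex and takes integer values on integers. If $x\le(1-2/R)g_k$, then
$$F_k(x)\le\frac{g_k}{R}\big(\delta_k-2(\delta_k-1)\big)\le0 .$$
If $j<k$, then since $\delta_k-\delta_{k+1}\ge g_0$,
$$F_k(g_j)=\delta_kg_j-(\delta_k-\delta_{k+1})g_k+(g_j-g_k)\le\delta_kg_j\le\delta_{j+1}g_j .$$
Hence $F(g_j)=\delta_{j+1}g_j$ for all $j$. Also,
$$F(x)-\delta_kx\ge-(\delta_k-\delta_{k+1})g_k+|x-g_k|, \tag{8}$$
with equality at $x=g_k$. On $[-2G,2G]$ we have $0\le F\le\Lambda$, where $\Lambda=4G\delta_0$.

*Two chains.* Let $A_0=0$ and $A_1=g_0$, and let $A_2<A_3<\cdots$ list the set $\mathcal A+g_0$. Let $B_0=0$, and let $B_1<B_2<\cdots$ list $\mathcal B+g_0$. Introduce elements $y_j$ and $z_i$, for $j,i\ge1$, with
$$a(y_j)=A_j-A_{j-1},\qquad a(z_i)=-(B_i-B_{i-1}).$$
Any further elements needed to reach $n$ get weight $0$ and do not affect $f$; we ignore them.

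The sets $X_{ji}=\{y_1,\dots,y_j,z_1,\dots,z_i\}$ form a ring family $\mathcal L$, and $a(X_{ji})=A_j-B_i\in[-2G,2G]$. Every $g_k$ occurs among these values.

Two incomparable members of $\mathcal L$ have the form $X_{ji'}$ and $X_{j'i}$ with $j<j'$ and $i<i'$. The $a$-values of their union and intersection lie between their own $a$-values and have the same sum. By convexity, $F(a(\cdot))$ is submodular on $\mathcal L$. This is the familiar Monge property of a convex function of a difference, and is a relative of the interval functions in [Goemans et al., 2017].

*Extension to all sets.* We use the standard extension from a ring family, as in [Schrijver, 2000]. Let $\overline X$ be the smallest member of $\mathcal L$ containing $X$, and set
$$f(X)=F(a(\overline X))+\Lambda\,|\overline X\setminus X| .$$
The function $Y\mapsto F(a(Y))+\Lambda|Y|$ is nondecreasing and submodular on $\mathcal L$. Moreover $\overline{X\cup Y}=\overline X\cup\overline Y$ and $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$. So $f(X)+\Lambda|X|$ is submodular, and hence so is $f$. Its values are integers in $[0,(n+1)\Lambda]$, which gives the stated bound.

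*The run.* The singleton $\{y_1\}$ has ratio $F(g_0)/g_0=\delta_1$. Every other singleton of positive weight has ratio at least $\Lambda/(2G)>\delta_1$. So the algorithm starts at $\delta_1$.

For $0\le\delta\le\delta_1$ we have $\Lambda+\delta a_e>0$ for every element $e$. Replacing a set $X\notin\mathcal L$ by $\overline X$ therefore strictly decreases $f-\delta a$. By (8), every minimizer at $\delta_k$ has $a$-value $g_k$ and violation $(\delta_k-\delta_{k+1})g_k$. The next iterate is then $\delta_{k+1}$, and the lemma follows by induction. □

The look-ahead variant of [Dadush et al., 2020], started at $\delta_1$, makes the same first $t$ steps on these instances. Its trial point $2\delta_{k+1}-\delta_k$ is negative, so no set of positive slope is violated there and the trial is rejected.

### 4.2 Difference sets on many scales

Using $K$ numbers from each of $\mathcal A$ and $\mathcal B$ gives $K^2$ differences on one scale. We gain a further factor of order $\log K$ by reusing each member of $\mathcal B$ on that many scales. This is the source of the logarithm in Theorem 1.

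**Lemma 7.** *Let $n\le t\le n^2/432$. There are sets $\mathcal A,\mathcal B\subseteq\{1,\dots,G\}$ and an integer $R\ge3$ with*
$$|\mathcal A|+|\mathcal B|+1\le n,\qquad G=2^{O(n)},\qquad R=O\left(\frac{t^2}{n^2\log(2t/n)}\right),$$
*such that $\mathcal A-\mathcal B$ contains $t+2$ positive numbers, each at most $1-2/R$ times the previous one.*

*Proof.* For a positive integer $K$, put $\ell=\ell(K)=1+\lfloor\log_4K\rfloor$. Choose the least $K$ with $K\ell\ge36t/n$. Then $K\ge2$, and by minimality
$$K\ell\le4(K-1)\,\ell(K-1)<144t/n\le n/3 .$$
Since $K^2\ge K\ell\ge36t/n$, we have $\ell=\Omega(\log(2t/n))$. So $R=48K^2\ell=48(K\ell)^2/\ell$ has the required size. Let $s=\lfloor n/(3K)\rfloor$. Then $s\ge\ell$ and $s\ge n/(6K)$.

**Construction.** Put $U_j=8K^2\ell\cdot4^j$, and make the following choices independently and uniformly.

- For each scale $j=1,\dots,s+\ell-1$, draw $K$ members of $\mathcal B$ from $\{1,\dots,U_j\}$.
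- For each scale $j=\ell,\dots,s+\ell-1$, draw $K$ members of $\mathcal A$ from $\{2U_j+1,\dots,3U_j\}$.

There are $K(2s+\ell-1)\le n-1$ draws, and all values are at most $G=3U_{s+\ell-1}=2^{O(n)}$.

A *pair of scale $j$* consists of an $\mathcal A$-draw of scale $j$ and a $\mathcal B$-draw of one of the scales $j-\ell+1,\dots,j$. There are $K^2\ell$ such pairs, and their differences lie in $(U_j,3U_j)$. Call two pairs of scale $j$ *close* if their differences are less than $4^j$ apart.

Two pairs using different $\mathcal A$-draws are close with probability at most $2\cdot4^j/U_j=1/(4K^2\ell)$. Two distinct pairs using the same $\mathcal A$-draw use different $\mathcal B$-draws. Each of these is uniform on at least $U_j/4^{\ell-1}\ge U_j/K$ values, so the pairs are close with probability at most $1/(4K\ell)$. A given pair is therefore close to some other pair of its scale with probability at most
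$$\frac{K^2\ell}{4K^2\ell}+\frac{K\ell}{4K\ell}=\frac12 .$$
Hence, for some outcome, at least $sK^2\ell/2\ge nK\ell/12\ge3t\ge t+2$ pairs are close to no other pair.

These pairs have distinct differences. Let $x>x'$ be two of them. If both have scale $j$, then $x-x'\ge4^j>x/(24K^2\ell)=2x/R$. If their scales differ, then $x'<\frac34x$. In both cases $x'\le(1-2/R)x$. □

*Proof (of Theorem 1(ii)).* Apply Lemma 6, with $t+1$ in place of $t$, to the numbers from Lemma 7. Then
$$\frac{H_{t+1}}{H_1}=R^{-t}\,\frac{g_{t+1}}{g_1}\ge\frac{R^{-t}}{G}.$$
Since $t\ge n$, we have $G=2^{O(t)}$, and this factor is absorbed in the constant $c$. □

### 4.3 The lower bound in Theorem 2

For small $M$, a matroid of rank one is enough. The following is an adaptation of the known worst case for Michelot's simplex projection algorithm; see [Condat, 2016].

*Example 1.* Let $f(X)=\min\{|X|,1\}$. Give two elements the values $x_0=0$ and $a=\frac12$. Give the elements $i=1,\dots,n-2$ the values $x_0=-1-\tau_i$ and $a=1$, where $\tau_i=n^{i-n}$, and put $\tau_0=0$. At $\delta=1+s$ with $s\ge0$, the violation is
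$$s+\sum_{i=1}^{n-2}\max\{s-\tau_i,0\}.$$
The algorithm starts at $s=1$. Suppose that $s$ exceeds $\tau_1,\dots,\tau_k$, where $k\ge1$, and is below the remaining $\tau_i$. Then the next value of $s$ is $(\tau_1+\dots+\tau_k)/(k+1)$, which lies strictly between $\tau_{k-1}$ and $\tau_k$. So $k$ drops by exactly one in each iteration, and the run has $n$ iterations. Thus $T(n,M)\ge n$ for all $M\ge1$.

*Proof (of Theorem 2).* The upper bounds were proved in Section 3.3. Put $\beta=\frac1n\log M$. If $\beta$ is bounded or $n<432$, Example 1 gives the lower bound.

For $n\le t\le n^2/432$, the instance in the proof of Theorem 1(ii) takes more than $t$ iterations. Its values are nonnegative integers, and
$$\log\max_Xf(X)\le(t+2)\log R+O(n)\le2t\log(t/n)+C_1t$$
for an absolute constant $C_1$. Fix $\varepsilon\in(0,1)$ and take
$$t=\left\lfloor\min\left\{\frac{n^2}{432},\ (1-\varepsilon)\frac{n\beta}{2\log\beta}\right\}\right\rfloor .$$
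If $n\ge432$ and $\beta$ is large enough in terms of $\varepsilon$, then $t\ge n$ and $2t\log(t/n)+C_1t\le n\beta=\log M$. Hence $T(n,M)>t$.

Taking $\varepsilon=\frac12$ proves the first assertion. Under the hypotheses of the second, $n\beta/\log\beta=o(n^2)$, so the minimum is eventually its second term. Letting $\varepsilon\to0$ completes the proof. □

## 5 Open Questions

For matroid rank functions, we have shown that the worst case lies between $n$ and a constant times $n$, and we do not know the constant. More generally, Theorem 2 gives no leading constant when $\log M=O(n)$. The constants $c$ and $C$ in Theorem 1 are also far apart. Finally, our upper bounds use exact minimizers, both in (2) and in the nonnegativity of $\varphi_l$. It would be useful to know how accurately each minimization must be carried out for the rate of Theorem 1 to persist.
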